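# AMAdam Can Climb: Sharp Non-Convex Regret at a Constant Learning Rate under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

AMAdam divides the momentum by the square root of its own running maximum. Its regret guarantee concerns convex losses and decaying schedules, whereas the algorithm is stated with a constant learning rate and is intended for non-convex losses. We determine how far a guarantee can extend to that setting under independent, non-degenerate Gaussian gradient noise. Consider coercive losses with finitely many critical points and a bounded Lipschitz gradient that stays away from zero at infinity. Per unit of total depth of the local minima, the worst-case long-run average regret is exactly $\kappa-1$, where $\kappa$ is the condition number of the preconditioned noise covariance. For independent noise coordinates, $\kappa=(\sigma_{\max}/\sigma_{\min})^{3/2}$, whatever the learning rate and momentum. The lower bound comes from a staircase on which the algorithm spends almost all of its time at the highest local minimum. Whenever $\kappa>1$, an infinite staircase gives a smooth coercive loss, uniformly as close as desired to a fixed convex function, on which the loss tends to infinity and the regret is $T^{2+o(1)}$ almost surely.

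**Keywords:** Adaptive Momentum, Regret Lower Bounds, Non-Convex Optimization, Large Deviations

## 1 Introduction

Adaptive optimizers give each coordinate its own step size. AMAdam, introduced by Kabiri, Ghanou, Khalifi and Casalino [1], computes this step size from the running maximum of the absolute first moment. Its authors state an $O(\sqrt T)$ regret bound. Their argument uses convexity, bounded gradients, bounded iterates, and decaying schedules for the learning rate and the momentum. Their Algorithm 1 keeps both parameters constant, and their discussion asks for an analysis on surfaces with many local optima.

We give such an analysis under Gaussian noise. The running maximum then grows without bound, so the steps shrink even though the learning rate is constant. They shrink slowly enough for the iterates to keep moving between local minima. The long-run regret depends on which minimum is preferred, and we find exactly how bad that minimum can be.

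The results below assume constant hyperparameters, Gaussian noise, and coercive losses with bounded Lipschitz gradients.

- **Upper Bound**: With finitely many critical points and a gradient bounded away from zero at infinity, the long-run average regret is at most $(\kappa-1)\mathcal D(f)$. Here $\mathcal D(f)$ is the total depth of the local minima.

- **Matching Lower Bound**: The factor $\kappa-1$ is optimal for every number $n\ge2$ of local minima. The same example works for all hyperparameters and starting points.

- **Divergent Example**: If $\kappa>1$ and infinitely many critical points are allowed, an arbitrarily small uniform perturbation of a convex function can cause regret $T^{2+o(1)}$. No larger exponent is possible.

- **Role of the Square Root**: For independent noise coordinates and a denominator of growth index $q$, we have $\kappa=(\sigma_{\max}/\sigma_{\min})^{2-q}$. With unequal variances, AMAdam therefore has a strictly worse constant than AMSGrad, and only $q=2$ makes the constant vanish.

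Section 2 reviews earlier work. Section 3 states the results, and Section 4 builds the example. Section 5 discusses limitations, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related work

**Notation:** Operations on vectors in the algorithm are coordinate-wise. We write $|\cdot|$ for the Euclidean norm, $f_*=\min f$, and

$$R(T)=\sum_{t=1}^T\big(f(\theta_t)-f_*\big).$$

For the sample losses $f_t(\theta)=f(\theta)+\langle\xi_t,\theta\rangle$, this is the regret of [1] up to a shift of index and a term of mean zero.

### 2.1 Optimizers with a Running Maximum

Reddi et al. [2] showed that Adam can have linear regret and introduced the running maximum, in AMSGrad, as a remedy. Alacaoglu et al. [3] proved convex regret bounds for AMSGrad with constant momentum. Heilman and Mohanty [4] give further linear-regret examples for Adam and related methods, using periodic linear losses. Standard non-convex guarantees, such as [5], control the gradient norm and do not distinguish between local minima.

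Yang et al. [6] observed that unbounded noise can inflate the running maximum and slow the norm version of AMSGrad. Dereich et al. [7] prove non-convergence results for non-vanishing learning rates. Ziyin et al. [8] show that SGD and AMSGrad can converge to a local maximum when the noise depends on the position. Our noise is additive and independent of the position.

### 2.2 Selection among Local Minima

Annealing with a prescribed slow schedule finds global minima [9, 10]. Without reversibility, the preferred state minimizes the spanning-tree energy of Freidlin and Wentzell [11].

The closest work is that of Azizian et al. [12]. They establish this description for the invariant measures of SGD with a small constant step, and they note that the preferred state need not minimize the loss. We bound its excess loss with the optimal constant, along a single trajectory with momentum and an adaptive preconditioner. Our upper bound replaces the tree formula by a count of crossings that needs no invariant measure.

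### 2.3 Ratchets

Physicists have long known that unequal temperatures can drive directed motion. Examples are the Büttiker–Landauer ratchet [13, 14] and models with a different temperature in each coordinate [15, 16]. Our example borrows this mechanism. The special role of the inverse noise covariance as a preconditioner is known from work on SGD as a sampler [17].

## 3 Non-Convex Regret of AMAdam

We allow a general denominator $\phi$. AMAdam is the case $\phi(v)=\sqrt v+\epsilon$ with $\epsilon>0$.

**Algorithm 1** AMAdam with denominator $\phi$.

Fix $\alpha>0$, $\beta\in[0,1)$ and $\theta_0\in\mathbb R^d$, and set $m_0=\hat v_0=0$. For $t\ge1$:

$$
\begin{aligned}
g_t&=\nabla f(\theta_{t-1})+\xi_t,\\
m_t&=\beta m_{t-1}+(1-\beta)g_t,\qquad \hat m_t=m_t/(1-\beta^t),\\
\hat v_t&=\max\big(\hat v_{t-1},\operatorname{abs}(\hat m_t)\big),\\
\theta_t&=\theta_{t-1}-\alpha\,\hat m_t/\phi(\hat v_t).
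\end{aligned}
$$

Two assumptions hold throughout.

1. The $\xi_t$ are independent $N(0,\Sigma)$ vectors with $\Sigma$ positive definite. We put $\sigma_i=\sqrt{\Sigma_{ii}}$.
2. The function $\phi:[0,\infty)\to(0,\infty)$ is nondecreasing and $\phi(v)=o(v^2)$. It has an *index* $q\in(0,2]$, meaning that $\phi(sv)/\phi(v)\to s^q$ as $v\to\infty$ for every $s>0$.

Let $\kappa$ be the condition number of the matrix with entries $\Sigma_{ij}/(\sigma_i\sigma_j)^{q/2}$.

Call $f$ *regular* if $\nabla f$ is bounded and Lipschitz and $f(\theta)\to\infty$ as $|\theta|\to\infty$. Call it *admissible* if, in addition, it has finitely many critical points and $\liminf_{|\theta|\to\infty}|\nabla f(\theta)|>0$.

For admissible $f$, let $\mathcal N_f(E)$ be the number of connected components of $\{f<E\}$. The *total depth* of $f$ is

$$\mathcal D(f)=\int_{f_*}^{\infty}\big(\mathcal N_f(E)-1\big)\,dE .$$

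It is finite because each component contains a critical point, and all critical points lie in one component when $E$ is large. If the local minima have distinct values, $\mathcal D(f)$ adds up, over the non-global ones, the height that must be climbed to reach a lower minimum. In topology it is the total persistence in degree zero [18].

### 3.1 Intuition and Main Results

The maximum $\hat v_{t,i}$ grows in proportion to $\sigma_i\sqrt{\log t}$, so the step size of coordinate $i$ is proportional to $\sigma_i^{-q}$. The effective temperature of a coordinate is its step size times its noise variance, and is thus proportional to $\sigma_i^{2-q}$. In general, $\kappa$ is the ratio between the temperatures of the hottest and coldest directions.

An ascent of height $\kappa$ in the hot direction is then about as likely as an ascent of height $1$ in the cold direction. Consider a valley that alternately rises in the hot direction and dips in the cold one. Each dip of depth $1$ can support a net gain of almost $\kappa-1$. The first theorem shows that no admissible loss gains more.

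**Theorem 1.** *(Upper bound) For every admissible $f$ and all $\alpha,\beta,\theta_0$, almost surely*

$$\limsup_{T\to\infty}\frac{R(T)}T\le(\kappa-1)\,\mathcal D(f).$$

**Theorem 2.** *(Lower bound) Fix $\Sigma$ and $q$ with $\kappa>1$, an integer $n\ge2$, and $\eta>0$. There is an admissible $f$ with exactly $n$ local minimizers, the highest of which, $\theta^\dagger$, is not global and satisfies*

$$f(\theta^\dagger)-f_*\ge(\kappa-1-\eta)\,\mathcal D(f).$$

*For all $\alpha,\beta,\theta_0$ and every $\phi$ of index $q$, almost surely $R(T)/T\to f(\theta^\dagger)-f_*$, and the fraction of time spent in any neighborhood of $\theta^\dagger$ tends to one.*

**Theorem 3.** *(Divergence) Fix $\Sigma$ and $q$ with $\kappa>1$. There is a convex, Lipschitz, coercive $f_0$ such that for every $\eta>0$ some regular $f$ with $\sup|f-f_0|\le\eta$ has the following property. For all $\alpha,\beta,\theta_0$ and every $\phi$ of index $q$, almost surely*

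$$f(\theta_t)=t^{1+o(1)}\qquad\text{and}\qquad R(T)=T^{2+o(1)}.$$

*Conversely, $R(T)=O(T^2\sqrt{\log T})$ almost surely for every regular $f$.*

Theorems 2 and 3 apply even when $\theta_0$ is the global minimizer.

### 3.2 Comparison of Denominators

By Theorems 1 and 2, the regret is sublinear on all admissible losses if and only if $\kappa=1$. This happens exactly when $\Sigma$ is diagonal and either $q=2$ or all variances are equal. With correlated noise, no denominator in our class suffices.

The theorems also hold for AMSGrad with $q=1$, by the remark after Lemma 1. Table 1 compares the resulting constants.

**Table 1** Worst-case long-run average regret per unit of total depth, for diagonal $\Sigma$.

| Method | Index $q$ | Exact constant |
|---|---|---|
| AMAdam | $1/2$ | $(\sigma_{\max}/\sigma_{\min})^{3/2}-1$ |
| AMSGrad | $1$ | $\sigma_{\max}/\sigma_{\min}-1$ |
| Algorithm 1 with $\phi(v)=1+v^2/\log(e+v)$ | $2$ | $0$ |

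## 4 The Staircase Example

### 4.1 Normalization

Let $Q=c_Q\operatorname{diag}(\sigma_i^{-q})$, with $c_Q>0$ chosen so that $\Gamma=Q^{1/2}\Sigma Q^{1/2}$ has largest eigenvalue $2$. Its smallest eigenvalue is then $2/\kappa$. We work with

$$x=Q^{-1/2}\theta,\qquad F(x)=f(Q^{1/2}x)-f_* .$$

This change preserves regularity, admissibility and total depth.

### 4.2 Construction

Suppose $\kappa>1$, so that $d\ge2$. Choose orthonormal coordinates $x=(u,y,x')\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ in which $(1,1,0)$ and $(1,-1,0)$ are eigenvectors of $\Gamma$ with eigenvalues $2$ and $2/\kappa$.

Fix $\ell\in(1,\kappa)$ and $n\in\{2,3,\dots,\infty\}$. Choose $\omega\in(0,1/20)$ so small that

$$a_1:=\ell+120\kappa\omega\;<\;a_2:=\kappa(1-9\omega).$$

Put $\lambda_j=j(\ell+1)$ for $j\in\mathbb Z$. Let $h_0$ be the continuous zigzag with $h_0(0)=0$, slope $1$ on $[\lambda_j,\lambda_j+\ell]$, and slope $-1$ on $[\lambda_j-1,\lambda_j]$. Let $h(u)$ be the average of $h_0$ over $[u-\omega,u+\omega]$.

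Take $K\ge8$, to be fixed in Lemma 6 in terms of $\kappa$ and $\omega$ only, and put $\omega'=\omega/K$. Let $\psi(0)=0$, and let $\psi'(z)$ equal $z/\omega'$ clipped to $[-1,1]$. Let $J=[0,\lambda_{n-1}]$, or $J=[0,\infty)$ if $n=\infty$. Define

$$
\Psi(x)=\psi\big(y-h(u)\big)+\psi\big(\operatorname{dist}(u,J)\big)+\psi(|x'|),\qquad
F(x)=h(u)-\frac\omega2+K\Psi(x).\tag{1}
$$

### 4.3 Critical Points and Depth

The function $F$ is regular. In the coordinates $(u,z,x')$ with $z=y-h(u)$, it equals

$$g(u)+K\psi(z)+K\psi(|x'|),\qquad g(u)=h(u)-\tfrac\omega2+K\psi(\operatorname{dist}(u,J)).$$

Its critical points and the components of its sublevel sets therefore correspond to those of $g$.

We have $g'<0$ to the left of $J$ and $g'>0$ to the right of $J$. Inside $J$, the critical points of $g$ are:

- minima at $\lambda_j$, of value $j(\ell-1)$, for $0\le j<n$;
- maxima at $\lambda_j-1$, of value $j(\ell-1)+1-\omega$, for $1\le j<n$.

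For finite $n$, a small gradient forces $z$, $x'$ and $\operatorname{dist}(u,J)$ to be bounded. Hence $F$ is admissible, and

$$\mathcal D(F)=(n-1)(1-\omega),\qquad F(\text{highest local minimizer})=(n-1)(\ell-1).\tag{2}$$

All the non-global minima have the same depth. The example therefore also shows that the total depth in Theorem 1 cannot be replaced by any fixed multiple of the largest depth.

## 5 Discussion

**Noise Model:** The Gaussian assumption determines both the growth of the running maximum and the cost of crossing a barrier. With bounded stochastic gradients the maximum stays bounded, and our theorems do not apply.

**Schedules:** We study the constant hyperparameters of Algorithm 1 in [1]. Our results neither cover nor contradict the convex bound stated there for decaying schedules.

**Time Scale:** The results are asymptotic. For AMAdam, our estimates of crossing rates near time $T$ have the form $\exp(-c(\log T)^{1/4})$, with $c$ proportional to the barrier height divided by $\alpha$. We make no claim about runs of practical length.

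**Worst Case:** The staircase is aligned with the noise covariance. Other losses of the same total depth may have much smaller regret.

## 6 Conclusion and Future work

With Gaussian noise and a constant learning rate, $\kappa-1$ is the best possible constant in a bound on AMAdam's long-run average regret by the total depth of an admissible loss. When $\kappa>1$, uniform closeness to a convex function does not even keep the loss bounded. Position-dependent noise and finite-time bounds are natural next questions.

## 7 Appendix A: Proofs

### 7.1 Estimates for Regular Losses

Use the normalization of Section 4.1, and let $G=\sup|\nabla F|$. Put

$$\varrho=\sqrt{\frac{1-\beta}{1+\beta}},\qquad \tau=\tau_T=\frac{\alpha}{c_Q\,\phi(\varrho\sqrt{2\log T})}.$$

With $\mu_t=Q^{1/2}m_t$ and $\zeta_t=Q^{1/2}\xi_t\sim N(0,\Gamma)$, the algorithm reads

$$\mu_t=\beta\mu_{t-1}+(1-\beta)\big(\nabla F(x_{t-1})+\zeta_t\big),\qquad x_t=x_{t-1}-\tau P_t\mu_t .$$

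Here $P_t$ is diagonal, and its entries

$$P_{t,ii}=\frac{\sigma_i^q\,\phi(\varrho\sqrt{2\log T})}{(1-\beta^t)\,\phi(\hat v_{t,i})}$$

are nonincreasing in $t$.

Assumption 2 gives $1/\tau=(\log T)^{q/2+o(1)}$ and $1/\tau=o(\log T)$. So for every $c>0$:

- $e^{c/\tau}=T^{o(1)}$;
- $e^{c/\tau}$ eventually exceeds every power of $\log T$;
- $e^{-c/\tau}$ is summable along the dyadic sequence $T=2^k$.

All estimates below are for sufficiently large $T$. The positive constants $c,C$ may change from line to line and do not depend on $T$ or $t$. For a horizon $S>0$ we write $N=\lfloor S/\tau\rfloor$. Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$.

We use Gaussian concentration [19, Theorem 5.6]: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$.

**Lemma 1.** *For every $\varepsilon>0$ there is an event $\mathcal G_\varepsilon$ of probability at least $1-T^{-c}$ on which*

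$$\|P_t^{-1}-\mathrm{Id}\|\le\varepsilon\quad\text{for }T/\log^2T\le t\le5T,\qquad |x_t-x_{t-1}|\le C\sqrt{\log T}\quad\text{for }t\le5T.$$

*Proof.* Fix $i$ and $\delta\in(0,1)$, and put $b_T=\varrho\sigma_i\sqrt{2\log T}$. The variable $\hat m_{t,i}$ differs by a bounded amount from its noise part $\chi_t$. This part is centered Gaussian with variance

$$\varrho^2\sigma_i^2\,\frac{1+\beta^t}{1-\beta^t}\le\sigma_i^2 .$$

For all but finitely many $t$, the variance is at most $(1+\delta)\varrho^2\sigma_i^2$. A union bound gives $\max_{t\le5T}|\chi_t|\le(1+\delta)b_T$, except with probability $O(T^{-\delta}+T^{-\varrho^2})$.

Choose $k$ with $\beta^{2k}\le\delta$. Given $\mathcal F_{(j-1)k}$, the variable $\chi_{jk}$ is Gaussian with variance at least $(1-\delta)\varrho^2\sigma_i^2$. Whatever its conditional mean, $|\chi_{jk}|>(1-\delta)b_T$ has conditional probability at least $T^{-1+\delta/2}$. The probability that this fails for all $jk\le T/\log^2T$ is at most $\exp(-T^{\delta/4})$.

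Thus $\hat v_{t,i}/b_T\in[1-2\delta,1+2\delta]$ on the stated range. For small $\delta$, the first claim follows from the monotonicity and index of $\phi$. The second follows from $|\theta_{t,i}-\theta_{t-1,i}|\le\alpha\hat v_{5T,i}/\phi(0)$. ∎

*Remark.* The remaining proofs use only Lemma 1 and the monotonicity of the diagonal matrices $P_t$, together with the recursions for $\mu_t$ and $x_t$. These hold for AMSGrad, which divides $m_t$ by $\epsilon+\max_{s\le t}\sqrt{v_s}$, where $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$, $v_0=0$ and $0\le\beta_2<1$. Take $\phi(v)=v+\epsilon$ and $\varrho=\sqrt{1-\beta_2}$. Up to a bounded error, $\sqrt{v_{t,i}}$ is a $\varrho\sigma_i$-Lipschitz function of standard Gaussians that has mean at most $\sigma_i$ and is at least $\varrho|\xi_{t,i}|$. Concentration gives the upper estimate above, and independence gives the lower one. The step bound follows from $|m_{t,i}|\le\max_{s\le t}\sqrt{v_{s,i}}/\varrho$.

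We next remove the momentum and the preconditioner. Let $\bar\zeta_t=(1-\beta)\sum_{s\le t}\beta^{t-s}\zeta_s$. Then

$$\sum_{j=1}^k\zeta_{t+j}=\sum_{j=1}^k\bar\zeta_{t+j}+\frac\beta{1-\beta}(\bar\zeta_{t+k}-\bar\zeta_t).\tag{3}$$

The same identity holds for the bounded gradient terms. For a block $[t,t+N]\subset[T/\log^2T,5T]$, put

$$Y=\tau\max_{k\le N}\Big|\sum_{j=1}^k\bar\zeta_{t+j}\Big|,\qquad \Delta=\max_{k\le N}|x_{t+k}-x_t| .$$

Sum the relations $-\tau\mu_s=P_s^{-1}(x_s-x_{s-1})$ and apply summation by parts in each coordinate. Since $P_s^{-1}$ is monotone, on $\mathcal G_\varepsilon$ we get, for $k\le N$,

$$\Big|x_{t+k}-x_t+\tau\sum_{j=0}^{k-1}\nabla F(x_{t+j})+\tau\sum_{j=1}^k\bar\zeta_{t+j}\Big|\le3\sqrt d\,\varepsilon\Delta+C\tau.\tag{4}$$

If $3\sqrt d\,\varepsilon\le1/2$, it follows that

$$\Delta\le2(GS+Y+C\tau).\tag{5}$$

**Lemma 2.** *Let $V$ be $1$-Lipschitz with Lipschitz gradient, and suppose $\langle\nabla V,\nabla F\rangle\ge b>0$ on $\{V\ge V_0\}$. For every $s_0>0$ there is $\varepsilon>0$ such that, for $t\in[T/2,4T]$ and $s\ge s_0$,*

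$$\mathbb P\big(\mathcal G_\varepsilon,\ V(x_t)>V_0+s\big)\le e^{-bs/(128\tau)}.$$

*Proof.* Take $S$ small and $\varepsilon=S/(3\sqrt d)$, and work on $\mathcal G_\varepsilon$. By (4) and (5), a block starting at $t'$ satisfies

$$|x_{t'+N}-x_{t'}+S\nabla F(x_{t'})|\le2Y+C(S^2+\tau),$$

with $C$ independent of $S$. So for small $S$, the increment of $V$ over the block is at most $2Y-bS/2$ if $V(x_{t'})\ge V_0$. In every case it is at most $2Y-bS/2+s_0/2$.

Go backward from $t$ in blocks, with variables $Y_1,\dots,Y_{k_*}$, where $k_*$ is maximal subject to $t-k_*N\ge T/\log^2T$. Then $k_*S\ge T/\log T$, while Lemma 1 gives $V(x_{t-k_*N})=o(T/\log T)$. Hence $V(x_{t-k_*N})\le V_0+k_*bS/4$.

Let $k\ge1$ be the first index with $V(x_{t-kN})<V_0$, or $k=k_*$ if there is none. In both cases

$$V(x_t)\le V_0+s_0/2+2\sum_{j\le k}Y_j-kbS/4 .$$

The event in the lemma therefore forces $\sum_{j\le k}Y_j\ge s/4+kbS/8$ for some $k\le k_*$.

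By (3) and Doob's inequality, $\mathbb EY_j\le C\sqrt\tau\le bS/16$. The map $\zeta\mapsto\bar\zeta$ is an $\ell_2$ contraction and $\|\Gamma\|=2$. So $\sum_{j\le k}Y_j$ is a $\sqrt{2\tau kS}$-Lipschitz function of standard Gaussians. The required probability is at most

$$\sum_{k\ge1}\exp\Big(-\frac{(s/4+kbS/16)^2}{4\tau kS}\Big)\le e^{-bs/(128\tau)}\sum_{k\ge1}e^{-kb^2S/(1024\tau)} .$$

The last sum is at most one for large $T$. ∎

**Definition 1.** *The action of an absolutely continuous path $\gamma:[0,S]\to\mathbb R^d$ is*

$$I(\gamma)=\frac12\int_0^S\big|\Gamma^{-1/2}(\dot\gamma+\nabla F(\gamma))\big|^2ds .$$

*The iterates $\rho$-follow $\gamma$ from time $t$ if $\gamma_0=x_t$ and $|x_{t+\lfloor s/\tau\rfloor}-\gamma_s|\le\rho$ for all $s\le S$.*

Put $I_0(\gamma)=\frac14\int|\dot\gamma+\nabla F(\gamma)|^2$. Then $I_0\le I\le\kappa I_0$. Expanding the square gives

$$I(\gamma)\ge\max_sF(\gamma_s)-F(\gamma_0),\qquad I(\gamma)\ge\frac14\int_0^S|\nabla F(\gamma)|^2ds-\frac12F(\gamma_0).\tag{6}$$

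**Lemma 3.** *Fix $S,\rho,a,\delta,M>0$. For $t\in[T/2,4T]$, the following bounds hold conditionally on $\mathcal F_t$, outside an $\mathcal F_t$-event of probability at most $e^{-M/\tau}$.*

*(U) The probability that no path of action at most $a$ is $\rho$-followed is at most $e^{-(a-\delta)/\tau}$.*

*(L) Each path from $x_t$ of action at most $a$ is $\rho$-followed with probability at least $e^{-(a+\delta)/\tau}$.*

*Proof.* Interpolate $w_{k\tau}=-\tau\sum_{j=1}^k\zeta_{t+j}$ by Brownian bridges. This gives $w=\sqrt\tau\,\Gamma^{1/2}B$, with $B$ a standard Brownian motion independent of $\mathcal F_t$. Write $\|\cdot\|$ for the supremum norm on $[0,S]$, and $\mathcal I(\bar w)=\frac12\int|\Gamma^{-1/2}\dot{\bar w}|^2$ for paths $\bar w$ starting at zero.

Schilder's theorem [11, Chapter 3, Theorems 2.1 and 2.2] states that for any $\rho'>0$ and all small $\tau$,

$$
\begin{aligned}
\mathbb P\big(\operatorname{dist}(w,\{\mathcal I\le a\})\ge\rho'\big)&\le e^{-(a-\delta/2)/\tau},\\
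\inf_{\mathcal I(\bar w)\le a}\mathbb P\big(\|w-\bar w\|<\rho'\big)&\ge e^{-(a+\delta/2)/\tau}.
\end{aligned}
$$

Put $X_s=x_{t+\lfloor s/\tau\rfloor}$ and define the error $\mathcal E$ by

$$X_s=x_t-\int_0^s\nabla F(X)+w_s+\mathcal E_s .$$

By (3), (4) and (5), on $\mathcal G_\varepsilon$ we have $\|\mathcal E\|\le C\varepsilon(1+\|w\|)+C\tau(1+Z)$, with $C$ independent of small $\varepsilon$. Here $Z$ is the largest of the variables $|\bar\zeta_{t+j}|$ and $\tau^{-1}\sup_{s\le\tau}|w_{j\tau+s}-w_{j\tau}|$ for $0\le j\le N$. Gaussian tail bounds give

$$\mathbb P(\tau Z>s)\le CNe^{-cs^2/\tau^2},\qquad \mathbb P(\|w\|>s)\le Ce^{-cs^2/\tau}.$$

Let $M'=M+a+\delta+1$. Choosing first a large threshold for $\|w\|$ and then a small $\varepsilon$, we obtain $\mathbb P(\|\mathcal E\|>\rho')\le e^{-2M'/\tau}$. By Markov's inequality, the conditional probability of $\|\mathcal E\|>\rho'$ is at most $e^{-M'/\tau}$ outside an event of probability at most $e^{-M'/\tau}$.

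Paths $\gamma$ from $x_t$ correspond bijectively to paths $\bar w_s=\gamma_s-x_t+\int_0^s\nabla F(\gamma)$, and $I(\gamma)=\mathcal I(\bar w)$. If $L$ is the Lipschitz constant of $\nabla F$, Gronwall's inequality gives

$$\|X-\gamma\|\le e^{LS}\big(\|w-\bar w\|+\|\mathcal E\|\big).$$

Take $\rho'=\rho e^{-LS}/2$. ∎

### 7.2 The Upper Bound

Let $F$ be admissible, with critical points $p_1,\dots,p_\nu$ and values $F_i=F(p_i)$. Let $B_i$ be the closed ball of radius $r$ about $p_i$, and put

$$o_i=\sum_{T<t\le2T}\mathbb P(x_t\in B_i).$$

**Lemma 4.** *(a) Given $r,M>0$, every large enough $S$ has the following property. For $t\in[T/2,3T]$, the probability that $x_{t+1},\dots,x_{t+N}$ all avoid $\bigcup_iB_i$ is at most $e^{-M/\tau}$.*

*(b) Let $\bar F\ge0$. Suppose there are $r,c>0$ such that $o_i\le Te^{-c/\tau}$ whenever $F_i>\bar F$. Then $\limsup R(T)/T\le\bar F$ almost surely.*

*Proof.* Lemma 2 with $V=F/G$ gives $C_1$ and $\varepsilon$ such that

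$$\mathbb P\big(\mathcal G_\varepsilon,\ F(x_t)>C_1+s\big)\le e^{-cs/\tau}\qquad(s\ge1).\tag{7}$$

(a) By (7), there is $C_2$ such that $F(x_t)\le C_2$ except with probability $2e^{-(M+1)/\tau}$. If the iterates avoid the balls, any $r/2$-followed path stays at distance at least $r/2$ from the critical points during $[1,S]$. By (6), its action is at least $c(S-1)-C_2/2$. This exceeds $M+2$ for large $S$, and (U) applies.

(b) Fix $\delta>0$, and shrink $r$ so that $F$ oscillates by at most $\delta$ on each ball. If $F(x_t)>\bar F+4\delta$, one of three things happens during $(t-N,t]$:

- no ball is visited;
- a ball with $F_i>\bar F$ is visited;
- $F$ rises by more than $3\delta$ between some time $t'$ and $t$.

Part (a) controls the first case, and the hypothesis controls the second. In the third, (6) shows that any path that is $\delta/G$-followed from $t'$ has action greater than $2\delta$, so (U) applies. Since $N=O(\log T)$, we obtain

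$$\sum_{T<t\le2T}\mathbb P\big(F(x_t)>\bar F+4\delta\big)\le Te^{-c/\tau}.$$

Put $W_T=\sum_{T<t\le2T}(F(x_t)-\bar F-4\delta)_+$. Together with (7), this gives $\mathbb E[W_T\mathbf 1_{\mathcal G_\varepsilon}]\le CTe^{-c/\tau}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $W_T\le\delta T$ for all large dyadic $T$. Hence $\limsup R(T)/T\le\bar F+6\delta$. Let $\delta\to0$. ∎

For a nonempty proper subset $A\subset\{1,\dots,\nu\}$, let $H_A$ be the infimum of $\max F$ over continuous paths from $\{p_i:i\in A\}$ to $\{p_j:j\notin A\}$.

If $\gamma$ has duration at least one, its *shift* $\gamma_s+(1-s)_+v$ starts at $\gamma_0+v$ and has the same endpoint. By the triangle inequality in $L^2$, shifting changes $\sqrt I$ by at most $C|v|$.

**Lemma 5.** *For every such $A$ and $\delta>0$, there are $i\in A$ with $F_i\le H_A$, an index $j\notin A$, and a path from $p_i$ to $p_j$ of action at most $\kappa(H_A-F_i)+\delta$.*

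*Proof.* Every trajectory of $\dot\gamma=-\nabla F(\gamma)$ is bounded. Its limit set is connected and consists of critical points, so it is a single $p_i$. Color each starting point according to whether $i\in A$.

Take a connecting path whose height is below $H_A+\delta/(2\kappa)$ and below every critical value greater than $H_A$. Both colors occur on it. By connectedness, it contains arbitrarily close points $y,y'$ that flow to some $p_i$ with $i\in A$ and some $p_j$ with $j\notin A$, respectively. Since $F_i\le F(y)$, we have $F_i\le H_A$.

Follow the reversed flow from near $p_i$ to $y$. Because $I\le\kappa I_0$, this has action at most $\kappa(F(y)-F_i)$. Then follow the flow from $y'$ to near $p_j$, and finally rest at $p_j$. Both of these pieces have zero action. The three gaps, at $p_i$, $y$ and $p_j$, can be made arbitrarily small and closed by shifts. ∎

**Proof of Theorem 1.** If $\nu=1$, apply Lemma 4(b) with $\bar F=0$. Otherwise fix $\delta>0$. For each $A$, take the index $i=i(A)$ and the path from Lemma 5. Choose $r$ so small that:

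- the balls of radius $2r$ about the critical points are disjoint;
- $F$ oscillates by at most $\delta$ on each of them;
- shifting a chosen path to start anywhere in $B_i$ adds at most $\delta$ to its action.

Let $M=1+\max_AH_A$. Take $S$ large enough for Lemma 4(a) and for all the chosen paths, which we extend by resting at their endpoints.

*Step 1: crossings of one cut.* Fix $A$ and $i=i(A)$, and write $B_A=\bigcup_{k\in A}B_k$. Call $t\in(T,2T]$ a *departure* if $x_t\in B_i$ and $x_{t+N}\in B_{A^c}$. By (L),

$$\mathbb E\,\#\text{departures}\ge o_i\,e^{-(\kappa(H_A-F_i)+3\delta)/\tau}-Te^{-M/\tau}.$$

Call $t\in(T,2T]$ an *entry* if $x_t\in B_{A^c}$ and the next visit to any ball is to $B_A$. Suppose $x_t\in B_j$ and this visit occurs within $N$ steps. Any $r$-followed path can then be extended by two short segments to join the two sides of the cut. It therefore reaches height $H_A-\delta$, and by (6) its action is at least $H_A-F_j-2\delta$. Now (U) and Lemma 4(a) give

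$$\mathbb E\,\#\text{entries}\le\sum_{j\notin A}o_j\,e^{-(H_A-F_j-4\delta)/\tau}+CTe^{-M/\tau}.$$

For indices with $H_A-F_j\le4\delta$, the bound used here is trivial.

Between two departures more than $N$ steps apart there is an entry. Hence

$$\#\text{departures}\le(N+1)(\#\text{entries}+1).$$

Put $U_k=o_ke^{F_k/\tau}/T$. The last three displays and $1/T\le e^{-M/\tau}$ yield

$$U_i\le\exp\Big(\frac{(\kappa-1)(H_A-F_i)+8\delta}{\tau}\Big)\max\Big(1,\max_{j\notin A}U_j\Big).\tag{8}$$

*Step 2: a chain of cuts.* Let $A_1$ contain all indices except that of one global minimizer, for which $U\le1$. Put $A_{k+1}=A_k\setminus\{i(A_k)\}$. The exponential factors in (8) are at least one, so iterating gives

$$\max_iU_i\le\exp\Big(\frac{(\kappa-1)\Theta+8\nu\delta}{\tau}\Big),\qquad \Theta=\sum_{k=1}^{\nu-1}H_{A_k}-\sum_{i=1}^\nu F_i .$$

*Step 3: $\Theta\le\mathcal D(F)$.* For $E>0$, group the critical points according to the components of $\{F<E\}$, and make each point with $F_i\ge E$ a group of its own. If $H_{A_k}\ge E$, then $A_k$ is a union of groups. The $A_k$ are strictly nested, nonempty and proper, so

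$$\#\{k:H_{A_k}\ge E\}\le\mathcal N_F(E)+\#\{i:F_i\ge E\}-1 .$$

Integrating over $E>0$ proves the claim.

We conclude that

$$o_i\le T\exp\Big(-\frac{F_i-(\kappa-1)\mathcal D(F)-8\nu\delta}{\tau}\Big).$$

For small $\delta$, Lemma 4(b) applies with $\bar F=(\kappa-1)\mathcal D(F)$. ∎

### 7.3 The Lower Bounds

Let $F$ be given by (1). Write $u_t$ and $z_t$ for the values of $u$ and $z=y-h(u)$ at $x_t$. For $1\le j<n$, put

$$u_j^-=\lambda_j-1+2\omega,\qquad u_j^+=\lambda_j-2\omega .$$

Within distance $\omega$ of $[u_j^-,u_j^+]$, we have $h'=-1$ and $u\in J$.

A *fall* over stair $j$ starts at time $t$ if $u_t\ge u_j^+$ and the first $t'>t$ with $u_{t'}\notin(u_j^-,u_j^+)$ has $u_{t'}\le u_j^-$. It ends at $t'$. A *climb* is defined in the same way with the two sides exchanged. On each stair, climbs and falls alternate. Put $\bar u=u_{n-1}^-$, or $\bar u=\infty$ if $n=\infty$.

**Lemma 6.** *Let $K$ be large enough in terms of $\kappa$ and $\omega$, and let $S=2\ell+16$. For $t\in[T,3T]$:*

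*(a) The probability that some fall starts at $t$ is at most $e^{-a_2/\tau}$.*

*(b) There is $E_t\in\mathcal F_t$ with $\mathbb P(E_t)\le e^{-c/\tau}$ such that, on $\{u_t\le\bar u\}\setminus E_t$, a climb takes place within $[t,t+N]$ with conditional probability at least $e^{-a_1/\tau}$.*

*Proof.* We have $|\nabla\Psi|\le3$ everywhere. If $\Psi\ge2\omega'$, one of the three arguments of $\psi$ in (1) has absolute value at least $\omega'$, and then $|\nabla\Psi|\ge1/2$. For the second argument this follows from $|\partial_u\Psi|+|\partial_y\Psi|\ge1$. So on $\{\Psi\ge2\omega'\}$, the function $V=\Psi/3$ satisfies

$$\langle\nabla V,\nabla F\rangle\ge\tfrac13|\nabla\Psi|\big(K|\nabla\Psi|-1\big)\ge K/24 .$$

Apply Lemma 2 with $V_0=2\omega'/3$, once with $s=\omega'/3$ and once with $s=\omega/12$. Note that $\Psi\le\omega/2$ implies $|z|\le\omega$. If $K$ is a large enough multiple of $\kappa/\omega$, we get

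$$\mathbb P(\Psi(x_t)>3\omega')\le e^{-c/\tau},\qquad \mathbb P(|z_t|>\omega)\le e^{-2\kappa/\tau}\qquad(T\le t\le4T).\tag{9}$$

(a) Suppose that a fall over stair $j$ runs from $t$ to $t'$, that $|z_{t+k}|\le\omega$ for $0\le k\le N$, and that $\gamma$ is $\omega/4$-followed from $t$. Since $\gamma$ is continuous, consecutive iterates differ by at most $\omega/2$. Hence, up to time $s_1=\min(S,(t'-t)\tau)$, the $u$-coordinate of $\gamma$ stays within $\omega$ of $[u_j^-,u_j^+]$, and $|z(\gamma)|\le2\omega$.

In this region $\langle\nabla F,(-1,1,0)\rangle=1$, and $v:=y-u$ equals $z-2u$ plus a constant. Let $\Delta v$ be the increment of $v$ along $\gamma$ over $[0,s_1]$. Keeping only the component of the action in the direction $(-1,1,0)$,

$$I(\gamma)\ge\frac\kappa8\int_0^{s_1}(\dot v+1)^2ds\ge\frac\kappa8\cdot\frac{(\Delta v+s_1)^2}{s_1}.$$

If $t'-t\le N$, then $\Delta v\ge2(1-5\omega)-4\omega$, so $I(\gamma)\ge\kappa\Delta v/2\ge\kappa(1-7\omega)$. Otherwise $s_1=S\ge16$ and $|\Delta v|\le3$, so $I(\gamma)>\kappa$. The claim follows from (9) and from (U) with $a=\kappa(1-8\omega)$, $\delta=\kappa\omega/2$ and $M=2\kappa$.

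(b) Suppose $\Psi(x_t)\le3\omega'$ and $u_t\le\bar u$. Let $j\ge1$ be the least index with $u_t\le u_j^-$. Put $z_*=\omega'/(2K)$, so that $K\psi'(z_*)=1/2$. Consider the following path.

1. Move in a straight line, at speed $K$, to the point with $u=\max(u_t,0)$, $z=z_*$ and $x'=0$.
2. Keep $z=z_*$ and $x'=0$, and move with $\dot u=1/2$ until $u=\lambda_j$.
3. Move at speed $K$ to the local minimizer with $u=\lambda_j$, and rest there.

This takes time less than $S$. The two straight segments have total length at most $18\omega'$, and $|\dot\gamma+\nabla F|\le5K$ on them. Their action is at most

$$\frac\kappa4(5K)^2\,\frac{18\omega'}K\le113\kappa\omega .$$

In the second stage, $\nabla F=(h'/2,1/2,0)$ and $\dot\gamma=(1/2,h'/2,0)$. Therefore

$$\dot\gamma+\nabla F=\frac{1+h'}2\,(1,1,0),$$

which points in the hottest direction. The action of this stage is $\int\frac14(1+h')^2du$. It is at most $\ell+3\omega$, because $h'=-1$ on the traversed range outside a set of at most that length.

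The total action is at most $\ell+116\kappa\omega<a_1$. If the path is $\omega$-followed, then $u_{t+N}\ge u_j^+$, so a climb has occurred. Apply (L) and (9). ∎

**Proof of Theorem 2.** Take $n$ finite and $\ell\ge\kappa-\eta$. The inequality for $f(\theta^\dagger)$ follows from (2).

Climbs and falls alternate on each stair. By Lemma 6(a), the expected number of climbs starting in $(T,3T]$ is therefore at most $n(1+2Te^{-a_2/\tau})$. Each climb lies in at most $N+1$ intervals $[t,t+N]$. By Lemma 6(b),

$$e^{-a_1/\tau}\Big(\sum_{T<t\le2T}\mathbb P(u_t\le\bar u)-Te^{-c/\tau}\Big)\le(N+1)\,n\,\big(1+2Te^{-a_2/\tau}\big).$$

Since $a_1<a_2$, it follows that

$$\sum_{T<t\le2T}\mathbb P(u_t\le\bar u)\le Te^{-c/\tau}.\tag{10}$$

By Markov's inequality and Borel–Cantelli along dyadic $T$, the fraction of times with $u_t\le\bar u$ tends to zero almost surely.

On $\{u\ge\bar u\}$, the highest local minimizer $x^\dagger$ is the unique minimizer of $F$. Hence $\liminf R(T)/T\ge F(x^\dagger)$. Every other critical point has $u<\bar u$, so (10) and Lemma 4(b) give $\limsup R(T)/T\le F(x^\dagger)$.

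Finally, on $\{u\ge\bar u\}$ the difference $F-F(x^\dagger)$ is bounded below by a positive constant outside any neighborhood of $x^\dagger$. The fraction of time spent outside that neighborhood must therefore vanish. ∎

**Proof of Theorem 3.** Lemma 1 and Borel–Cantelli give $|x_t|=O(t\sqrt{\log t})$ almost surely for every regular loss. This proves the upper estimates. For the lower estimates, take $n=\infty$.

*Step 1: many climbs.* Consider the $\lfloor T/N\rfloor$ consecutive blocks of length $N$ starting at $T$. By Markov's inequality, except with probability $2e^{-c/\tau}$, the event $E_t$ occurs at no more than half of their starting times. In that case, the conditional probabilities of a climb in these blocks sum to at least

$$\tfrac12\lfloor T/N\rfloor e^{-a_1/\tau}=T^{1-o(1)}.$$

The number of blocks containing a climb differs from the sum of conditional probabilities by a martingale of variance at most $T$. By Chebyshev's inequality and Borel–Cantelli, almost surely $[T,2T]$ contains at least

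$$Te^{-a_1/\tau}/(4N)\tag{11}$$

climbs for every large dyadic $T$.

*Step 2: few falls.* Fix $a_3\in(a_1,a_2)$. On the event of Lemma 1, at most $C\sqrt{\log T}$ falls start at any one time. By Lemma 6(a), Markov's inequality and Borel–Cantelli, almost surely at most $CT\sqrt{\log T}\,e^{-a_3/\tau_T}$ falls start in $(T,2T]$ for every large dyadic $T$.

Choose $\delta>0$ with $(1-2\delta)a_3>a_1$. For $T'\ge T^{1-\delta}$, Assumption 2 gives $1/\tau_{T'}\ge(1-2\delta)/\tau_T$. Summing over dyadic $T'\le2T$, the number of falls that start by time $4T$ is at most

$$O(1)+C\sqrt{\log T}\,\big(T^{1-\delta}+Te^{-(1-2\delta)a_3/\tau_T}\big).$$

This is of smaller order than (11).

*Step 3: net ascent.* Let $t\in[2T,4T]$ with $T$ dyadic. On stair $j$, the number of climbs completed by time $t$ exceeds the number of falls started before $t$ by at most one. It can exceed it only if $u_t>u_j^-$.

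By Steps 1 and 2, at least $T^{1-o(1)}$ stairs therefore satisfy $u_j^-<u_t$. Since $\ell>1$,

$$F(x_t)\ge h(u_t)-\omega\ge t^{1-o(1)}.$$

Summing gives $R(T)\ge T^{2-o(1)}$.

*Step 4: closeness to a convex function.* Put $b=(\ell-1)/(\ell+1)\in(0,1)$. The function $h(u)-bu$ is periodic. So $F$ is within bounded distance of

$$F_0(x)=bu+K\big(|y-bu|+\max(-u,0)+|x'|\big),$$

which is convex, Lipschitz, coercive and positively homogeneous. Hence $sF(\cdot/s)\to F_0$ uniformly as $s\downarrow0$.

The iterates for $sF(\cdot/s)$ with learning rate $\alpha$ and start $x_0$ are $s$ times the iterates for $F$ with learning rate $\alpha/s$ and start $x_0/s$. The conclusions for $F$ hold for every learning rate and start, so they also hold for $sF(\cdot/s)$. Take $s$ small and return to the variable $\theta$. ∎
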